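# Continual Counting with Individual Privacy Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

In differential privacy with expiration, the protection of a record weakens with its age, by a rule common to all records. We ask what happens when each record has its own deadline, and whether the curator needs to know the deadlines in advance. Consider a stream of $T$ bits in which at most $W$ records are protected at any time, and each record declares its lifetime up to a factor $Q$. For fixed $\varepsilon\le1$ and $W\ge\log^3(2T)$, we show that the optimal squared error of continual counting is
$$\Theta\big(\log T\cdot\log(QW)\cdot\log W\big).$$
This is $\Theta(\log T\log^2W)$ for declared deadlines and $\Theta(\log^2T\log W)$ for expiration without notice. The previously known cases are $\Theta(\log^3W)$ for a common lifetime and $\Theta(\log^3T)$ for no expiration.

More generally, we determine the optimal squared error and maximum error, up to constant factors, for all $T$, $W$ and $Q$. The lower bounds hold for arbitrary algorithms. They come from schedules in which records expire as they lose random knockout tournaments.

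## 1 Introduction

A continual counter receives one bit per time step and releases a private estimate of the running sum [6, 8]. Bolot et al. [4] observed that it can be more accurate if old records need less protection. Andersson, Henzinger, Pagh, Steiner and Upadhyay [2] gave counters for a wide range of *expiration functions* $g$, where a record of age $d$ may suffer privacy loss $\varepsilon g(d)$.

Since all records share one function $g$, this model makes two assumptions: records expire in the order of their arrival, and the curator knows when they will expire. Either can fail. One record may be embargoed for a day and the next for a decade. A third may stay confidential until a court case closes, on a date nobody can predict. Even so, few records may need protection at any one time, and one could hope that the error depends on this number alone.

We show that each assumption has a price, and we compute both.

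- *Order matters.* When records expire out of order, one of the three factors $\log W$ in the squared error becomes $\log T$. This happens even if all deadlines are known from the start.
- *Notice matters.* When a deadline becomes known only as it passes, a second factor becomes $\log T$. Approximate declarations interpolate between the two cases.

**Related Works.** Without expiration, the binary tree mechanism [6, 8] has squared error $O(\log^3T)$ and maximum error $O(\log^2T)$. Bairaktari, Dahl and Larsen [3] proved the second bound optimal, and Harrison and Leeman [9] proved both optimal. If every record is protected for exactly $W$ steps, the window-sum algorithm of [4] gives squared error $O(\log^3W)$, which is tight by [9]. For individual deadlines, these results and per-record noise leave the squared error between $\Omega(\log^3W)$ and $O(\min\{W,\log^3T\})$. At $W=\log^3T$ this gap is exponential.

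Individual privacy *budgets* are studied in personalized differential privacy [10], and individual window lengths in personalized $w$-event privacy [7]. The latter windows describe how many consecutive events are hidden together, whereas our deadlines end the protection of a record.

The sum of the currently protected records is a linear query that is revealed online. Online queries can be harder than offline ones [5], and recent online factorization mechanisms compete with offline ones up to polylogarithmic factors [11]. In our problem those factors are the whole question.

We use three existing techniques: the dyadic noise of [2, 8], the sparse Laplace smoothing of Zou [12], and the tree probes of Harrison and Leeman [9]. Section 1.2 describes what we add to them.

### 1.1 Our Contributions

Fix integers $T\ge1$ and $W,Q\in[T]=\{1,\dots,T\}$. Record $j$ arrives at time $j$ with a value $x_j\in\{0,1\}$. A *schedule* gives it a lifetime $\ell_j\in[T]$ and a declared lifetime $\hat\ell_j\in[T]$. Its *deadline* is $d_j=j+\ell_j-1$, and the set of records *protected* at time $t$ is
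$$P_t=\{j: j\le t\le d_j\}.$$
A *$(W,Q)$-schedule* satisfies $|P_t|\le W$ and $\hat\ell_j\le\ell_j\le Q\hat\ell_j$ for all $t,j\in[T]$. The schedule is fixed before the execution and is not secret, but it is revealed online. At time $t$ the algorithm receives $x_t$, $\hat\ell_t$ and $P_t$, and outputs an estimate $Y_t$ of $S_t(x)=\sum_{j\le t}x_j$.

Thus $Q=1$ means that deadlines are declared exactly. With $Q=T$, every record may declare lifetime $1$, so there is no notice at all.

**Definition 1.1.** An algorithm is *$\varepsilon$-private with deadlines* if the following holds for every $(W,Q)$-schedule, every $\tau\in[T]$ and every $j\in P_\tau$. For all inputs $x,x'$ differing only at $j$ and all measurable $E$,
$$\Pr_x[(Y_1,\dots,Y_\tau)\in E]\le e^\varepsilon\Pr_{x'}[(Y_1,\dots,Y_\tau)\in E].$$

This is the definition of [2, 4] with a separate expiration function for each record, equal to $1$ until its deadline and $\infty$ afterwards. The *squared error* is $\max_t\mathbb E(Y_t-S_t)^2$ and the *maximum error* is $\mathbb E\max_t|Y_t-S_t|$, both in the worst case over inputs and schedules.

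With logarithms to base 2, put
$$H=\log(2T),\qquad q=\log(2Q),\qquad \kappa=\log\Big(2+\frac{W}{Hq}\Big),$$
$$V=\min\{W,\;H(q+\kappa)\kappa\},\qquad U=\min\{W,\;\sqrt{HV}\}.$$

**Theorem 1.2.** For every $\varepsilon\in(0,1]$ there is an algorithm that is $\varepsilon$-private with deadlines and has squared error $O(V/\varepsilon^2)$ and maximum error $O(U/\varepsilon)$.

Protection need not end abruptly. A variant of the algorithm offers the logarithmic expiration of [2], starting from each record's own deadline.

**Corollary 1.3.** There is an algorithm that is $\varepsilon$-private with deadlines, has squared error $O(\log(2T)\log(2QW)\log(2W)/\varepsilon^2)$, and bounds the privacy loss of record $j$ at every time $\tau>d_j$ by $\varepsilon(3+2\log(\tau-d_j))$.

Our main result is the matching lower bound.

**Theorem 1.4.** Every algorithm that is $1$-private with deadlines has squared error $\Omega(V)$ and maximum error $\Omega(U)$.

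For $\varepsilon\le1$ with $\nu=\lfloor1/\varepsilon\rfloor\le W/2$, every algorithm that is $\varepsilon$-private with deadlines has errors $\Omega(V'/\varepsilon^2)$ and $\Omega(U'/\varepsilon)$. Here $V',U'$ are $V,U$ evaluated at $T'=\lfloor T/\nu\rfloor$, $W'=\lfloor W/\nu\rfloor-1$ and $Q'=\min\{Q,T'\}$.

All implied constants are absolute. If $W\ge H^3$ and $T\ge2$, then $\kappa=\Theta(\log W)$, which gives the formula in the abstract. For fixed $\varepsilon$ the resulting picture is as follows.

| Expiration | Optimal squared error | Source |
|---|---|---|
| After exactly $W$ steps | $\Theta(\log^3W)$ | [4, 9] |
| Individual, declared ($Q=1$) | $\Theta(\log T\,\log^2W)$ | this paper |
| Individual, without notice ($Q=T$) | $\Theta(\log^2T\,\log W)$ | this paper |
| Never | $\Theta(\log^3T)$ | [6, 8, 9] |

The maximum errors in the two new rows are $\Theta(\log T\log W)$ and $\Theta(\log^{3/2}T\log^{1/2}W)$. In this range, a declaration accurate to a factor polynomial in $W$ is as good as an exact one.

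The theorems also cover the extremes. Independent noise on each protected record has optimal squared error precisely when $W=O(Hq)$. At $W=T$ we recover the pure-privacy lower bounds of [3, 9].

### 1.2 Technical Overview

The counter of [2] adds, at time $t$, a noise variable for each dyadic interval containing $t$. A record is hidden by shifting variables whose intervals tile its lifetime. A long lifetime can need $\log T$ tiles, most of them short ones just after arrival. We replace the short tiles by small trees, each shared by a batch of records with similar declarations. Every record then needs only $O(q+\kappa)$ tiles, while $O(H)$ variables are active at a time. We make these variables Gaussian and restore pure privacy by sparse Laplace smoothing [12]. A record's smoothing noise is removed when it expires, so smoothing costs a factor $\kappa$ instead of $\log T$.

The lower bound of [9] flips a random group of records and detects the flip with a score summed along the group's path in a 4-ary tree. Without the flip, the score is a martingale, because the path is independent of the algorithm's error. That independence fails here. We may flip only records that are still protected, and the algorithm sees which ones these are.

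We let groups of records play many knockout tournaments in parallel, with losers expiring. The algorithm must fix its outputs on a node before it learns who wins there, and the same outputs serve all the tournaments. The key step, Lemma 5.2, shows that the score of a random champion is then close in distribution to the score of an independent path. For tournaments of depth $p$, about $p$ parallel copies suffice. This is what makes the lower bound tight for every $W$.

## 2 Preliminaries

All intervals consist of integers. An interval is *dyadic* if it has the form $((i-1)2^l,\,i2^l]$ with $i\ge1$ and $l\ge0$. We use the standard decomposition with at most two intervals of each length.

**Fact 2.1.** If $L$ is a power of two and $0\le s<t$ are multiples of $L$, then $(s,t]$ is a disjoint union of at most $2\log((t-s)/L)+2$ dyadic intervals.

For $\delta\in(0,1]$, a *$\delta$-sparse Laplace* variable is drawn from $\mathrm{Lap}(3/\varepsilon)$ with probability $\delta$ and equals $0$ otherwise.

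**Helpful lemmas.** Both lemmas are proved in Appendix A.1. Up to constants, the first is the Gaussian case of Zou's smoothing result [12, Proposition 15].

**Lemma 2.2.** Let $G\sim N(0,s^2)$ with $s^2\ge18\ln(e/\delta)/\varepsilon^2$, and let $\eta$ be an independent $\delta$-sparse Laplace variable. Then the logarithm of the density of $G+\eta$ is $\varepsilon$-Lipschitz.

**Lemma 2.3.** Suppose each of $Z_1,\dots,Z_T$ is a sum of independent variables, consisting of at most $n_0$ copies of $N(0,\sigma^2)$ and at most $W$ that are $\delta$-sparse Laplace. Put $\Phi=n_0\sigma^2+18\delta W/\varepsilon^2$. Then
$$\max_t\mathbb EZ_t^2\le\Phi,\qquad \mathbb E\max_t|Z_t|=O\big(\sqrt{H\Phi}+H/\varepsilon\big).$$

## 3 Warmup

We begin with two algorithms that ignore the declarations.

### 3.1 A Simple Algorithm for Few Protected Records

**Algorithm 1.** Draw independent $\eta_j\sim\mathrm{Lap}(3/\varepsilon)$. At time $t$, let $E_t$ be the exact sum of the expired records. Output $S_t+\sum_{j\in P_t}\eta_j$, clipped to lie between $E_t$ and $E_t+|P_t|$.

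**Lemma 3.1.** Algorithm 1 is $\varepsilon$-private with deadlines. It has squared error $O(W/\varepsilon^2)$ and maximum error $O(\min\{W,\sqrt{HW}\}/\varepsilon)$.

*Proof.* If $j\in P_\tau$, the first $\tau$ outputs depend on $x_j$ and $\eta_j$ only through $x_j+\eta_j$. This proves privacy. Clipping never increases the error and keeps it at most $W$. The remaining bounds follow from Lemma 2.3 with $n_0=0$ and $\delta=1$, where its maximum-error bound is needed only for $W\ge H$. ∎

### 3.2 A Tree-Based Algorithm for Expiration Without Notice

Take independent variables $g_\alpha\sim N(0,\sigma^2)$, each *active* at a set of times that depends only on the schedule. Take also independent $\delta$-sparse Laplace variables $\eta_j$, and output
$$Y_t=S_t+\sum_{\alpha\text{ active at }t}g_\alpha+\sum_{j\in P_t}\eta_j.\tag{1}$$
A set of Gaussians *tiles* an interval if, within $[T]$, exactly one of them is active at each time in the interval and none is active outside it.

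**Lemma 3.2.** Suppose that for every $j$ there is $\bar d_j\ge d_j$ such that at most $K$ Gaussians tile $[j,\bar d_j]$. If $\sigma^2=18K\ln(e/\delta)/\varepsilon^2$, then (1) is $\varepsilon$-private with deadlines.

*Proof.* Let $j\in P_\tau$, and let $\bar g$ be the average of the Gaussians tiling $[j,\bar d_j]$. It has variance at least $\sigma^2/K$ and is independent of their differences $g_\alpha-\bar g$. Condition on these differences, all other Gaussians, and all $\eta_i$ with $i\ne j$. Then
$$(Y_1,\dots,Y_\tau)=(x_j+\bar g+\eta_j)\,\mathbf 1_{[j,\tau]}+z,$$
where $z$ is fixed and does not depend on $x_j$. Apply Lemma 2.2 and average over the conditioning. ∎

For example, use one Gaussian for each dyadic interval of length at most $T$, active on that interval. Fact 2.1 gives $K\le2H$, and at most $H$ Gaussians are active at a time. With $\delta=1/W$, the squared error is $O(H^2\log(2W)/\varepsilon^2)$. This is the upper bound in the third row of the table.

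## 4 Proof of Theorem 1.2 and Corollary 1.3

If $V=W$, Theorem 1.2 follows from Lemma 3.1. Otherwise we use the declarations to reduce the number of tiles. Set
$$a=\lceil2\log(2+W/H)\rceil,\qquad r=2^a,\qquad K=2q+4a+4,$$
$$\delta=\min\{1,Hq/W\},\qquad \sigma^2=18K\ln(e/\delta)/\varepsilon^2 .$$

*Batching.* Let $L_j$ be the largest power of $r$ that is at most $\hat\ell_j$. Let $h_j$ be the least multiple of $L_j$ that is at least $j$. Then $h_j\le j+L_j-1\le d_j$, so record $j$ is protected throughout $[j,h_j]$.

Records with the same pair $(L_j,h_j)$ form a *cohort*. Divide each cohort, in order of arrival, into *batches* of $r$ records, with the last batch possibly smaller. A batch $B$ is *open* from its first arrival through the common time $h_j$. Let $n_B(t)$ be the number of its members that have arrived by time $t$.

**Algorithm 2.** Output (1), with two kinds of Gaussians.

1. Each dyadic interval $I$ of length at most $2T$ has a variable, active at the times in $I$.
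2. Each pair of a batch $B$ and a dyadic interval $I\subseteq[r]$ has a variable, active when $B$ is open and $n_B(t)\in I$.

The active variables at time $t$ are determined by $\hat\ell_1,\dots,\hat\ell_t$. The algorithm can therefore run online, drawing each variable when it is first needed.

**Privacy.** Let $j$ be the $i$-th member of batch $B$. While $B$ is open, $n_B(t)\ge i$ holds exactly when $t\ge j$. A dyadic decomposition of $[i,r]$ therefore gives at most $2a+2$ batch variables that tile $[j,h_j]$.

Let $\bar d_j$ be the least multiple of $L_j$ that is at least $d_j$. Since $\ell_j\le Q\hat\ell_j<QrL_j$,
$$\bar d_j-h_j<\ell_j+L_j\le\min\{2T,\;2QrL_j\}.$$
By Fact 2.1, at most $2(q+a)+2$ variables of the first kind tile $(h_j,\bar d_j]$. Thus at most $K$ variables tile $[j,\bar d_j]$, and Lemma 3.2 applies.

**Accuracy.** At most $H+1$ variables of the first kind are active at time $t$. There are at most $1+H/a$ values of $L_j$. For each value, at most one cohort has open batches, and at most one of those has $n_B(t)<r$. The members of a full open batch all belong to $P_t$, so there are at most $W/r$ full open batches. Each open batch has $a+1$ active variables. Hence the number of active Gaussians is at most
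$$H+1+(a+1)\Big(1+\frac Ha+\frac Wr\Big)=O(H),$$
where we used $a=O(H)$ and $W/H\le2^{a/2}$.

Next, $\log(2+W/H)\le\kappa+\log q$, so $K=O(q+\kappa)$. Also $\ln(e/\delta)=O(\kappa)$ and $\delta W\le Hq$. Lemma 2.3 therefore applies with
$$\Phi=O\big(H(q+\kappa)\kappa/\varepsilon^2\big)=O(V/\varepsilon^2).$$
In the present case $H\le V\le W$, so the maximum error is $O(\sqrt{HV}/\varepsilon)=O(U/\varepsilon)$. This proves Theorem 1.2. ∎

**Proof of Corollary 1.3.** Run Algorithm 2 with $\delta=1/W$, and keep $\eta_j$ in the output through time $\bar d_j$. Following [2], also add an independent $\mathrm{Lap}(1/\varepsilon)$ variable on each dyadic interval of length at most $T$. Call this additional noise vector $\Lambda$.

After conditioning as in Lemma 3.2, the first $\tau$ outputs are a function of the two independent quantities
$$x_j+\bar g+\eta_j\qquad\text{and}\qquad x_j\mathbf 1_{(\bar d_j,\tau]}+\Lambda .$$
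The first has privacy loss at most $\varepsilon$. The second has none if $\tau\le\bar d_j$. Otherwise, by Fact 2.1, changing $x_j$ amounts to shifting at most $2\log(\tau-\bar d_j)+2$ Laplace variables by one. Adding the losses gives the claimed bound.

For accuracy, consider an expired record with $d_j<t\le\bar d_j$. Since $\ell_j\ge L_j$, it was protected at the first step of $(\bar d_j-L_j,\bar d_j]$. That step is determined by $t$ and $L_j$, so there are at most $W$ such records for each value of $L_j$. At most $(H+2)W$ sparse variables are therefore present. Together with $\Lambda_t$ they contribute variance $O(H/\varepsilon^2)$. The Gaussians contribute $O(HK\log(2W)/\varepsilon^2)$, and $K=O(\log(2QW))$. ∎

## 5 Lower Bound on the Error

Throughout this section the algorithm is $1$-private with deadlines. Theorem 1.4 follows by choosing parameters in the next proposition. We give the construction here and the proofs in Appendix A.2.

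**Proposition 5.1.** There is an absolute constant $C\ge2$ with the following property. Let $m,k$ be positive integers and $y$ a real number such that
$$mk\le y\le H/C,\qquad ymC^k\le W,\qquad\text{and either } m=1\text{ or }Cmk\le q.$$
Then the squared error is $\Omega(ymk^2)$ and the maximum error is $\Omega(yk\sqrt m)$.

**The tree.** Let $C_1$ be a sufficiently large absolute integer constant, and put
$$b=\lfloor y/(mk)\rfloor,\qquad p=12\cdot128^2\,mk,\qquad n=C_1m8^k,\qquad D=bp.$$
Take a complete 4-ary tree of depth $D$ whose leaves are consecutive time intervals of length $2bnk$. Identify each node with the union of its leaves. The root is $[N]$, where $N=2bnk\,4^D$. The children of $v$, from left to right, are $v(1),\dots,v(4)$.

Cut the tree into $b$ *bands*. For $0\le\beta<b$ and $0\le i\le p$, a node of height $\beta p+i$ has *level* $i$ in band $\beta$. Every internal node has positive level in exactly one band.

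**The input.** In each band, every level-0 node receives $n$ *teams* of $k$ records. These records arrive at fixed positions in the first half of the node's first leaf, which has room for the teams of all $b$ bands. Each team gets an independent uniform bit, shared by its members. All other records, including those after time $N$, have value $0$, lifetime $1$ and declared lifetime $1$. Call this input $X$.

**The tournaments.** Draw independent uniform *coins* $c_{v,j}\in[4]$ for all internal nodes $v$ and all $j\in[n]$. Within a band, the $j$-th *winner* at a level-0 node is its $j$-th team. At a node $v$ of positive level, it is the $j$-th winner at $v(c_{v,j})$.

**The schedule.** Consider a team at a level-0 node $u_0$, with ancestors $u_1,\dots,u_p$ in its band.

- If $m>1$, the team is protected through the end of $u_1$. Whenever it wins at $u_i$ with $1\le i<p$, its protection extends through the end of $u_{i+1}$. Its members declare lifetime $|u_0|/2$.
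- If $m=1$, the team is protected through the end of $u_p$, and its members declare their exact lifetimes. In this case the coins appear only in the analysis.

We check in the proof of Proposition 5.1 that $N\le T$ and that these are $(W,Q)$-schedules.

List the internal nodes in post-order. Let $\mathcal F_v$ be generated by $X$, the algorithm's randomness, and the coins of the nodes preceding $v$. The declarations are deterministic, and $P_t$ depends only on coins of nodes that end before $t$. Consequently:

> **(★)** The error $Z=Y-S(X)$, up to the end of $v$, is $\mathcal F_v$-measurable. The coins of $v$ and its ancestors are independent of $\mathcal F_v$.

**The score.** We use the probes of [9]. For a vector $z$, let $\pi_v(z)$ be either the mean of $z$ on $v$ or its midrange $\frac12(\max_vz+\min_vz)$, with the same choice at all nodes. Define
$$\theta_v(z)=\pi_{v(3)}(z)-\pi_{v(1)}(z).$$
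Let $\psi(t)$ be $t/(2k\sqrt m)$, clipped to lie between $-1$ and $1$. Let $s(2)=1$, $s(4)=-1$ and $s(1)=s(3)=0$.

Fix a band and a node $\rho$ of level $p$. Choose $J\in[n]$ uniformly and independently of everything else. The $J$-th winner at $\rho$ is the *champion*. Its path is $v_p=\rho$ and $v_{i-1}=v_i(c_{v_i,J})$, and its score is
$$A(z)=\sum_{i=1}^p s(c_{v_i,J})\,\psi(\theta_{v_i}(z)).$$
Although the path and the error $Z$ are dependent, the score is small.

**Lemma 5.2.** With $\lambda=p/(128\sqrt m)$, we have $\Pr[|A(Z)|\ge2\lambda]\le e^{-k}/32$.

If most probe differences were small, flipping the champion would change its score by more than privacy and Lemma 5.2 allow. This yields the next lemma.

**Lemma 5.3.** For either choice of probe,
$$\sum_{v\text{ internal}}\frac{|v|}{N}\Pr\big[|\theta_v(Z)|>k\sqrt m\big]\ge\frac D8 .$$

The probe differences then add up over the $D$ levels to give Proposition 5.1.

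For $Q=1$ the proposition uses only $m=1$, where the schedule is deterministic. So in the worst case, knowing the entire schedule in advance is no better, up to constants, than learning each deadline on arrival.

## 6 Conclusion

With individual deadlines, the three logarithms in the squared error of continual counting measure three different things. These are the length of the stream, the uncertainty in the lifetimes, and the number of protected records. Uncertainty is free up to a factor polynomial in $W$.

Our results are asymptotic, and we have not optimized the constants. They assume that $T$, $W$ and $Q$ are known and that the schedule is public. It remains open to characterize the optimal error for each particular schedule, and to handle deadlines that must themselves stay private.

## A Omitted Proofs

### A.1 Omitted Proofs from Section 2

**Proof of Lemma 2.2.** Multiply both variables by $\varepsilon/3$. The Laplace scale becomes $1$, and the Gaussian variance satisfies $s^2\ge2\ln(e/\delta)$. Let $\phi$ be the Gaussian density and $f$ its convolution with the density of $\mathrm{Lap}(1)$. We must show that $F=(1-\delta)\phi+\delta f$ satisfies $|F'|\le3F$.

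By symmetry, consider a point $t\ge0$, and put $u=t/s^2$. We have $|f'|\le f$ and $|\phi'(t)|=u\phi(t)$, which settles the case $u\le3$. For $u>3$,
$$\frac{f(t)}{\phi(t)}\ge\frac12\int_0^{s^2}e^{-z+uz-z^2/(2s^2)}\,dz\ge\frac12\int_0^{s^2}e^{uz/2}\,dz=\frac{e^{us^2/2}-1}{u}\ge\frac{e^u-1}{\delta u}\ge\frac u\delta .$$
Hence $|\phi'(t)|\le\delta f(t)$, and $|F'(t)|\le2\delta f(t)\le2F(t)$. ∎

**Proof of Lemma 2.3.** The first bound adds the variances. For $|\xi|\le\varepsilon/6$, a sparse Laplace variable satisfies
$$\mathbb Ee^{\xi\eta}=1-\delta+\frac{\delta}{1-9\xi^2/\varepsilon^2}\le e^{12\delta\xi^2/\varepsilon^2}.$$
Thus $\mathbb Ee^{\pm\xi Z_t}\le e^{\Phi\xi^2}$. For $\xi>0$, Jensen's inequality gives $\mathbb E\max_t|Z_t|\le\ln(2T)/\xi+\Phi\xi$. Take $\xi=\min\{\varepsilon/6,\sqrt{H/\Phi}\}$. ∎

### A.2 Omitted Proofs from Section 5

**Proof of Lemma 5.2.** The winners at a node are a random subsample of the winners at its children, much as in mergeable summaries [1]. Adding the sampling errors over the levels would give an error of order $p/\sqrt n$. We use characteristic functions to replace the factor $p$ by $1+p/\lambda$.

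Work in the part of the band below $\rho$, and write $\psi_v=\psi(\theta_v(Z))$. Define partial scores by $a_{v,j}=0$ at level 0 and
$$a_{v,j}=s(c_{v,j})\psi_v+a_{v(c_{v,j}),j}$$
at positive levels, so that $A(Z)=a_{\rho,J}$. Fix $\xi\in\mathbb R$ and put
$$\varphi_v=\frac1n\sum_{j=1}^ne^{\mathrm i\xi a_{v,j}},\qquad\omega_{v,c}=e^{\mathrm i\xi s(c)\psi_v}.$$

By (★), $\psi_v$ and the children's partial scores are $\mathcal F_v$-measurable. Given $\mathcal F_v$, the $n$ summands of $\varphi_v$ are independent and have modulus one. Therefore
$$\varphi_v=\frac14\sum_{c=1}^4\omega_{v,c}\,\varphi_{v(c)}+\Delta_v,\qquad\mathbb E[\Delta_v\mid\mathcal F_v]=0,\qquad\mathbb E|\Delta_v|^2\le\frac1n .$$
Each $\Delta_v$ is $\mathcal F_{v'}$-measurable for all later nodes $v'$, so the $\Delta_v$ are pairwise orthogonal.

Set $\varphi_v^*=1$ and $\Gamma_v=0$ at level 0. At positive levels, set
$$\varphi_v^*=\frac14\sum_c\omega_{v,c}\,\varphi^*_{v(c)},\qquad\Gamma_v=\frac14\sum_c\Gamma_{v(c)}+\Delta_v .$$
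The coefficients of the $\Delta$'s in $\Gamma_v$ are deterministic, so orthogonality gives
$$\mathbb E|\Gamma_v|^2\le\frac1n\sum_{l\ge0}4^l\,16^{-l}=\frac4{3n}.$$
In particular $\mathbb E|\Gamma_v|\le2/\sqrt n$. The remainder $R_v=\varphi_v-\varphi_v^*-\Gamma_v$ vanishes at level 0 and satisfies
$$R_v=\frac14\sum_c\Big(\omega_{v,c}R_{v(c)}+(\omega_{v,c}-1)\Gamma_{v(c)}\Big).$$
Since $|\omega_{v,c}|=1$ and $|\omega_{v,c}-1|\le|\xi|$, induction on the level gives $\mathbb E|R_\rho|\le2p|\xi|/\sqrt n$. Hence
$$|\mathbb E\varphi_\rho-\mathbb E\varphi_\rho^*|\le\frac{2(1+p|\xi|)}{\sqrt n}.\tag{2}$$

Now $\mathbb E\varphi_\rho$ is the characteristic function of $A(Z)$. Likewise, $\mathbb E\varphi^*_\rho$ is that of the score $A^*$ obtained from the same values $\psi_v$ along a fresh uniform path down from $\rho$. Given all the $\psi_v$, the score $A^*$ is a sum of $p$ martingale differences bounded by $1$. Azuma's inequality gives
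$$\Pr[|A^*|>\lambda]\le2e^{-\lambda^2/(2p)}=2e^{-6k}\le e^{-k}/64 .$$

Fix a smooth function $f:\mathbb R\to\mathbb R$ with $0\le f\le1$, equal to $1$ for $|t|\le1$ and to $0$ for $|t|\ge2$. Write $f(t)=\int\hat f(\xi)e^{\mathrm i\xi t}d\xi$. Then $C_0=2\int(1+|\xi|)|\hat f(\xi)|\,d\xi$ is a finite absolute constant. Applying (2) at frequency $\xi/\lambda$,
$$\Pr[|A(Z)|\ge2\lambda]\le1-\mathbb Ef(A(Z)/\lambda)\le\Pr[|A^*|>\lambda]+\frac{C_0(1+p/\lambda)}{\sqrt n}.$$
The last term is at most $129\,C_0/\sqrt{C_18^k}$. Since $8>e^2$, this is at most $e^{-k}/64$ once $C_1\ge(64\cdot129\,C_0)^2$. ∎

**Proof of Lemma 5.3.** Fix a band and $\rho$ as before. Let $X'$ be $X$ with the champion's bit flipped. With $Y$ still denoting the output on $X$, put $Z'=Y-S(X')$.

Condition on the coins, $J$ and $X$. This fixes the schedule, the function $A$, and $X'$. All $k$ members of the champion are protected at the end of $\rho$, and $A$ reads only times in $\rho$. By group privacy, the conditional probability of $|A(Y-S(X'))|\ge2\lambda$ is at most $e^k$ times its value when the algorithm is run on $X'$.

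Given the coins and $J$, the input $X'$ has the same law as $X$. Averaging and applying Lemma 5.2 gives $\Pr[|A(Z')|\ge2\lambda]\le1/32$. Together with Lemma 5.2 itself, this yields
$$\Pr\big[|A(Z')-A(Z)|\le4\lambda\big]\ge\frac{15}{16}.\tag{3}$$

The vector $Z'-Z=S(X)-S(X')$ equals $0$ before the node $v_0$ and $\zeta k$ after it, for a single sign $\zeta\in\{\pm1\}$. Adding a constant on a node adds that constant to either probe. For $1\le i\le p$ there are therefore three cases.

- If $c_{v_i,J}=2$, then $\theta_{v_i}(Z')=\theta_{v_i}(Z)+\zeta k$.
- If $c_{v_i,J}=4$, then $\theta_{v_i}(Z')=\theta_{v_i}(Z)$.
- Otherwise $s(c_{v_i,J})=0$.

Since $\psi$ is nondecreasing, every nonzero term of $A(Z')-A(Z)$ has sign $\zeta$.

Let $G$ count the indices $i$ with $c_{v_i,J}=2$ and $|\theta_{v_i}(Z)|\le k\sqrt m$. At such an index both arguments of $\psi$ lie in its linear range, so the term has magnitude $1/(2\sqrt m)$. On the event in (3), it follows that $G\le8\lambda\sqrt m=p/16$. Since $G\le p$ always, $\mathbb EG\le p/8$.

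The expected number of indices with $c_{v_i,J}=2$ is $p/4$. Hence the expected number with $|\theta_{v_i}(Z)|>k\sqrt m$ is at least $p/8$.

Whether a node $v$ lies on the champion's path depends only on $J$ and the coins of its proper ancestors. This event has probability $|v|/|\rho|$, and by (★) it is independent of $\theta_v(Z)$. Thus
$$\sum_v\frac{|v|}{|\rho|}\Pr\big[|\theta_v(Z)|>k\sqrt m\big]\ge\frac p8,$$
where $v\subseteq\rho$ ranges over the nodes of positive level in the band. Multiply by $|\rho|/N$, and sum over $\rho$ and over the $b$ bands. ∎

**Proof of Proposition 5.1.** *The schedule is admissible.* We have $D=\Theta(y)$ and $1\le k\le bmk\le y$, so $2N=2^{O(y)}$. For $C$ large enough, $y\le H/C$ gives $N\le T$. At most one record outside the teams is protected at any time.

Suppose $m>1$. A team protected at time $t$ is a winner, in its band, at a child of a positive-level node containing $t$. There are $D$ internal nodes containing $t$. So for $C$ large enough,
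$$|P_t|\le4nkD+1=O(ymk8^k)\le ymC^k\le W.$$
The lifetimes in a team lie between $|u_0|/2$ and $4^p|u_0|$. The declarations are therefore valid if $Q\ge2\cdot4^p$. This is the condition $q\ge2p+2$, which follows from $Cmk\le q$.

Suppose $m=1$. The declarations are exact, and $p=O(k)$. So for $C$ large enough,
$$|P_t|\le b\,4^pnk+1\le yC^k\le W.$$

*The error is large.* We use the telescoping potentials of [9]. The range potential also appears in [3]. Let $\mathrm{var}_v$ be the variance of the entries of $Z$ on $v$. With the mean as probe, the law of total variance gives
$$\mathrm{var}_v\ge\frac14\sum_c\mathrm{var}_{v(c)}+\frac{\theta_v(Z)^2}8 .$$
Telescoping and applying Lemma 5.3,
$$\mathbb E\,\frac1N\sum_{t\le N}Z_t^2\ge\frac18\sum_v\frac{|v|}N\,\mathbb E\,\theta_v(Z)^2\ge\frac{Dmk^2}{64}.$$

With the midrange as probe, let $\mathrm{rg}_v=\max_vZ-\min_vZ$. Then
$$\mathrm{rg}_v\ge\frac{\mathrm{rg}_{v(1)}+\mathrm{rg}_{v(3)}}2+|\theta_v(Z)|\qquad\text{and}\qquad\mathrm{rg}_v\ge\frac{\mathrm{rg}_{v(2)}+\mathrm{rg}_{v(4)}}2 .$$
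Average these two inequalities and telescope. The range at the root is at most $2\max_t|Z_t|$, so
$$\mathbb E\max_t|Z_t|\ge\frac14\sum_v\frac{|v|}N\,\mathbb E|\theta_v(Z)|\ge\frac{Dk\sqrt m}{32}.$$
Both bounds are averages over admissible schedules and inputs, so they hold in the worst case. Since $D=\Theta(y)$, the proposition follows. ∎

**Proof of Theorem 1.4.** First let $\varepsilon=1$. Record 1 is protected at time 1, so for one value of $x_1$ we have $\Pr[|Y_1-x_1|\ge1/2]\ge1/(1+e)$. As $U,V\le W$, this proves the theorem for bounded $W$. We may thus assume $W\ge2^{C^2}$, which implies $H\ge C^2$.

If $W\le H$, apply Proposition 5.1 with $m=k=1$ and $y=W/C$. Both errors are $\Omega(W)$, as required.

Otherwise put $w=W/H>1$ and choose
$$y=\frac HC,\qquad k=1+\Big\lfloor\frac{\log\max\{1,w/q\}}{C^2}\Big\rfloor,\qquad m=\max\Big\{1,\Big\lfloor\frac{\min\{w,q\}}{Ck}\Big\rfloor\Big\}.$$
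If $m>1$, then $Cmk\le q\le H$. If $m=1$, then $k\le1+H/C^2\le H/C$. In both cases $mk\le y$. Moreover,
$$ymC^k=HmC^{k-1}\le H\min\{w,q\}\max\{1,w/q\}=W.$$
So Proposition 5.1 applies. We have $k=\Omega(\kappa)$ and $m\ge\max\{1,\min\{w,q\}/(2Ck)\}$. Since $\kappa\ge1$,
$$mk^2=\Omega\big(\kappa^2+\kappa\min\{w,q\}\big)=\Omega\big(\min\{w,(q+\kappa)\kappa\}\big)=\Omega(V/H).$$
The squared error is therefore $\Omega(V)$, and the maximum error is $\Omega(\sqrt{HV})=\Omega(U)$.

For general $\varepsilon$, we turn the given algorithm into one for the parameters $(T',W',Q')$. In round $t$, feed it $\nu$ copies of $x_t$, each with lifetime $\nu\ell_t$ and declared lifetime $\nu\hat\ell_t$. Output its last answer divided by $\nu$. Any steps after $\nu T'$ are padded with records of lifetime $1$.

The $i$-th copy of record $j$ has deadline $\nu d_j+i-1$. It is thus protected through the end of round $d_j$ and has expired by the end of the next round. The protected sets during round $t$ can be computed from $P_{t-1}$ and $P_t$, and they have size at most $\nu(W'+1)\le W$. By group privacy and $\nu\varepsilon\le1$, the new algorithm is $1$-private with deadlines. The first part now shows that the original algorithm has squared error $\Omega(\nu^2V')$ and maximum error $\Omega(\nu U')$. Since $\nu\ge1/(2\varepsilon)$, the theorem follows. ∎
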